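# JOINTLY OPTIMAL MCS, POWER AND BANDWIDTH ALLOCATION FOR LARGE TYPE-II HARQ BASED OFDMA NETWORKS WITH RANDOM GAINS AND A FEASIBILITY MARGIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ksairi, Ciblat and Le Martret minimized the sum power of an OFDMA network with Type-II Hybrid Automatic Repeat reQuest (HARQ) by searching for one bandwidth price. They used an approximate goodput and fixed Modulation and Coding Schemes (MCSs). We optimize the MCSs as well. We assume a large number $K$ of links, a fixed MCS table, comparable rate targets, gains in a fixed range, and a fixed fraction of the band to spare. One price search then achieves relative error $O(K^{-2})$. If the gains are independent with bounded densities, the exact joint optimum in their model takes an expected number of price searches bounded independently of $K$. Without randomness the problem is NP-hard. For general analytic increasing goodput curves and such random gains, relative error $\epsilon$ takes $O(1+1/(K\sqrt\epsilon))$ searches in expectation.

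## 1. INTRODUCTION

A resource manager with statistical channel knowledge must give each HARQ link a share of the band, a power and an MCS. For fixed MCSs and a power-law approximation of the error probabilities, minimizing the sum power is a convex problem. Convexity is lost when the MCSs are free, and it is not guaranteed for the exact error probabilities.

In [1, Theorem 1], the convex problem with per-link goodput and power constraints is reduced to one monotone equation in a bandwidth price. The MCSs are then chosen by a suboptimal greedy rule taken from [2], since exhaustive search over $M$ schemes solves $M^K$ such equations. The journal version [3] adds per-node power constraints. Energy-efficiency criteria and Type-I HARQ on Rician channels are treated in [4, 5]. To our knowledge, none of these works avoids exhaustive search while guaranteeing an optimal MCS selection. For general separable nonconvex problems, the estimate of [6] gives a relative duality gap of order $1/K$. Gaps of order $1/K^2$ are known when the coupling is a smooth cost rather than a constraint [7, 8], and branch and bound is used in [9]. For the binary knapsack problem, the authors of [10] search only a core of nearly indifferent items, an idea analyzed on random instances in [11]. We borrow this idea.

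*Our main contribution is to show that, for random gains and a positive feasibility margin, the joint optimum in the model of [1] costs on average only a constant factor more than the fixed-MCS optimum.* Assumptions 1 and 2 and Theorem 1 give the precise conditions. We first show that every optimum lies between the responses of the links to two prices $O(1/K)$ apart. We then show that the number of links left undecided has bounded exponential moments. The same argument handles the exact goodput to any prescribed accuracy. In the power-law model it also handles the constraints of [3], for nodes with boundedly many links.

## 2. SYSTEM MODEL

Link $k\in\{1,\dots,K\}$ has a gain-to-noise ratio $G_k$, a goodput target $r_k>0$ and a finite power limit $Q_k$. It receives a bandwidth share $\gamma_k$, a symbol energy $E_k$ and an MCS $i_k\in\{1,\dots,M\}$. Its goodput is $\gamma_k\tau_{i_k}(G_kE_k)$, where, as in [1, Eq. (4)],

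$$\tau_i(x)=m_iR_i\,\frac{1-q_{i,L}(x)}{1+\sum_{l=1}^{L-1}q_{i,l}(x)}. \tag{1}$$

Here $m_i$ is the number of bits per symbol, $R_i$ is the initial code rate, and $q_{i,l}(x)$ is the probability that the first $l$ of at most $L$ decoding attempts fail at average SNR $x$.

**Assumption 1.** *MCS $i$ is operated on a range $(x_i,\infty)$, $x_i\ge0$, on which $\tau_i$ is positive, bounded and real-analytic, $\tau_i'>0$, and $x/\tau_i(x)$ attains its infimum.*

Put $F_i(x)=\tau_i(x)/\tau_i'(x)-x$. Two cases are of interest.

*Power-law model.* In [1], $q_{i,l}(x)$ is replaced by $g_{i,l}x^{-d_{i,l}}$ with positive integers $d_{i,l}$. Assumption 1 holds with $x_i=g_{i,L}^{1/d_{i,L}}$, and $F_i$ is the function in [1, Eq. (15)]. Since $\log\tau_i(e^y)$ is strictly concave in $y$, the elasticity $\sigma_i=x\tau_i'/\tau_i$ decreases. Hence $F_i=x(1/\sigma_i-1)$ changes sign once and increases wherever it is nonnegative.

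*Exact goodput.* Take any code with more than $L$ equiprobable messages whose first packets are distinct. Assume minimum-distance decoding, and fading coefficients that are nonzero and known to the receiver. After scaling, the noise over the $L$ packets is $Z\sim\mathcal N(0,I_n/x)$. Let $\mu_l(z)$ be the probability that the first $l$ attempts fail given $Z=z$. It does not depend on $x$, so

$$q_l(x)=\Big(\frac{x}{2\pi}\Big)^{n/2}\int\mu_l(z)e^{-x|z|^2/2}\,dz$$

is analytic, and $q_l'(x)=-\frac12\mathrm{Cov}(\mu_l(Z),|Z|^2)$.

Decision cells are convex, so $\mu_l$ is nondecreasing along rays (see [12] for such geometric arguments). Thus $q_l'\le0$, strictly unless $q_l$ is constant. The function $q_L$ is not constant: it vanishes as $x\to\infty$, whereas $L$ blind guesses cannot always succeed as $x\to0$. Therefore $\tau_i'>0$.

Ideal error detection credits lucky guesses at zero power, so very low SNRs must be excluded. Assumption 1 holds for any cutoff $x_i>0$ at which $x/\tau_i(x)$ is larger than at some higher SNR.

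## 3. OPTIMAL POWER AND BANDWIDTH ALLOCATION WITH FREE MCSS

**Problem 1.** *Minimize $\sum_k\gamma_kE_k$ over $(\gamma_k,E_k,i_k)_{k\le K}$ subject to*

$$\gamma_k\tau_{i_k}(G_kE_k)\ge r_k,\qquad \gamma_kE_k\le Q_k,\qquad \sum_k\gamma_k\le1.$$

We denote its value by $P^*$, and begin by eliminating the energies and the MCSs. Define

$$\psi_i(b)=b\,\tau_i^{-1}(1/b),\qquad \phi(b)=\min_i\ \min_{b'\le b}\psi_i(b'). \tag{2}$$

Each $\psi_i$ is analytic, tends to infinity at the left end of its domain, and has a global minimizer $\beta_i$. Moreover $\psi_i'(b)=-F_i(x)$ at $b=1/\tau_i(x)$.

The function $\phi$ is finite and nonincreasing for $b>b_0=1/\max_i\sup\tau_i$, and it tends to infinity at $b_0$. It equals its minimum $\phi_*>0$ exactly on a half-line $[\bar b,\infty)$.

Fix $t_0\in(b_0,\bar b)$. For $b\ge t_0$, the minimum in (2) is attained at some $(i,b')$ with $b'$ in the compact set $\mathcal K_i=\{b'\le\beta_i:\psi_i(b')\le\phi(t_0)\}$. Taylor's formula gives $\kappa_0>0$ such that, uniformly in $b\ge t_0$ and for small $|t|$,

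$$\phi(b+t)\le\psi_i(b'+t)\le\phi(b)+\psi_i'(b')t+\kappa_0t^2/2. \tag{3}$$

Together with monotonicity, this makes $\phi$ continuous. It also shows that $\phi(b)-\kappa_0b^2/2$ is locally supported from above by a line at every point, and is therefore concave.

If $b'<b$, then $b'$ is one of the finitely many critical points of $\psi_i$ in $\mathcal K_i$. So on $[t_0,\bar b]$, $\phi$ is the lower envelope of finitely many constants and analytic arcs defined on compact intervals. Two of these either coincide or cross finitely often. Likewise, $\psi_i''$ and $\psi_i'''$ vanish identically or finitely often. We cut at all endpoints, isolated crossings and isolated zeros. In the power-law model, $\psi_i$ is convex wherever it decreases, by the monotonicity of $F_i$. We have proved the following.

**Lemma 1.** *For each $t_0\in(b_0,\bar b)$ there is $\kappa_0$ such that $\phi(b)-\kappa_0b^2/2$ is concave on $[t_0,\infty)$. There are points $t_0<\dots<t_J=\bar b$ such that, on each piece $(t_{j-1},t_j]$, $\phi$ is either convex, or smooth and strictly concave with monotone second derivative. In the power-law model every piece is convex.*

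The least power with which link $k$ meets its target using a share at most $\gamma$ is

$$P_k(\gamma)=\frac{r_k}{G_k}\,\phi(\gamma/r_k).$$

Indeed, any admissible choice has $b'=1/\tau_i(G_kE_k)\le\gamma/r_k$ and power at least $r_k\psi_i(b')/G_k$. Conversely, a minimizer $(i,b')$ in (2) is realized by MCS $i$, share $r_kb'$ and energy $\tau_i^{-1}(1/b')/G_k$.

The power limit now reads $\gamma\ge a_k$, where $a_k=\min\{\gamma:P_k(\gamma)\le Q_k\}$ and $\min\emptyset=\infty$. This gives the counterpart of [1, Lemma 1].

**Lemma 2.** *Problem 1 amounts to minimizing $\sum_kP_k(\gamma_k)$ subject to $\gamma_k\ge a_k$ and $\sum_k\gamma_k\le1$. It is feasible iff the margin $S=1-\sum_ka_k$ is nonnegative.*

**Assumption 2.** *For fixed positive $G_-,G_+,\rho,\delta$, we have $G_k\in[G_-,G_+]$ for all $k$, $\max_kr_k\le\rho\min_kr_k$, and $S\ge\delta$.*

From now on, *constants* depend only on the MCS table and on $G_-,G_+,\rho,\delta$. They do not depend on $K$ or on the $Q_k$. The letter $C$ denotes a constant that may change from line to line.

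If $\bar b\sum_kr_k\le1$, the shares $r_k\bar b$ are optimal. We therefore suppose that $\bar b\sum_kr_k>1$, so that $P^*\ge P_0=\phi_*/(G_+\bar b)$. Each $P_k$ is nonincreasing and is constant beyond $r_k\bar b$. Hence there is an optimum with $\gamma_k\le r_k\bar b$ for all $k$ and $\sum_k\gamma_k=1$. We call such an optimum *normalized*. Feasibility gives $b_0\sum_kr_k\le1$, and so

$$r_k\bar b\le u:=\frac{\rho\bar b}{b_0K}.$$

Set $c_-=1/G_+$, $c_+=1/G_-$, $\theta=\delta b_0/2$ and $\lambda_1=2c_+\phi(b_0+\theta/2)/\theta$. Apply Lemma 1 with $t_0<b_0+\theta/2$ so close to $b_0$ that $c_-(\phi(t_0)-\phi_*)>(\lambda_1+1)\bar b$. With $\kappa=c_+\kappa_0$ and $t_*=t_{J-1}<\bar b$, we have three properties.

* **(P1)** $P_k$ is continuous and nonincreasing, and for $b>b_0$,
$$c_-r_k(\phi(b)-\phi_*)\le P_k(r_kb)-P_k(r_k\bar b)\le c_+r_k(\phi(b)-\phi_*).$$
* **(P2)** $P_k(\gamma)-\kappa\gamma^2/(2r_k)$ is concave for $\gamma\ge r_kt_0$.
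* **(P3)** Breakpoints not exceeding $r_kt_*$ cut $(r_kt_0,r_k\bar b]$ into at most $J$ pieces as in Lemma 1. Multiplying the gain by $s$ divides $P_k$ by $s$ and does not move the breakpoints.

Define

$$\kappa_1=\frac{8\kappa\bar b}{\delta},\qquad \omega=2\kappa_1u,\qquad \lambda_0=\frac{c_-(\phi(t_*)-\phi_*)}{2\bar b}.$$

Both $u$ and $\omega$ are constants divided by $K$. We take $K\ge K_0$, where the constant $K_0$ ensures that $u\le\theta\delta/(16\bar b)$ and $3\omega\le\min(1,\lambda_0)$. In particular $u\le\delta/8$.

**The clearing price.** For $\Lambda\ge0$, let the *response* $B_k(\Lambda)$ be the smallest minimizer of $P_k(\gamma)+\Lambda\gamma$ over $\gamma\ge a_k$. For $\Lambda<0$, put $B_k(\Lambda)=B_k(0)=r_k\bar b$. Responses are nonincreasing in $\Lambda$. They are right-continuous because limits of minimizers are minimizers. Let

$$\Gamma(\Lambda)=\sum_kB_k(\Lambda),\qquad \lambda=\min\{\Lambda:\Gamma(\Lambda)\le1\}>0. \tag{4}$$

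Comparing $B_k(\lambda_1)$ with $a_k+\theta r_k/2$ and using (P1) gives $B_k(\lambda_1)\le a_k+\theta r_k$. As $\theta\sum_kr_k\le\delta/2$, the price $\lambda$ exists and $\lambda\le\lambda_1$. Comparing $B_k(\Lambda)$ with $r_k\bar b$ gives, for $\Lambda\ge0$,

$$c_-\big(\phi(B_k(\Lambda)/r_k)-\phi_*\big)\le\Lambda\bar b. \tag{5}$$

Thus responses to prices at most $\lambda_1+1$ exceed $r_kt_0$.

**Spreading a change of bandwidth.** Call link $k$ *free* if $\gamma_k\ge a_k+\theta r_k$. Consider shares with $a_k\le\gamma_k\le r_k\bar b$ and $\sum_k\gamma_k\ge1-\delta/4$. Then $\sum_k(\gamma_k-a_k)\ge3\delta/4$, and links that are not free contribute at most $\delta/2$. Hence

$$\sum_{k\text{ free}}r_k\ge\frac{\delta}{4\bar b}=\frac{2\kappa}{\kappa_1}. \tag{6}$$

By (P2), a free link has a *local price* $\ell\ge0$ such that

$$P_k(\gamma_k+t)\le P_k(\gamma_k)-\ell t+\frac{\kappa t^2}{2r_k}\qquad\text{whenever }\gamma_k+t\ge r_kt_0. \tag{7}$$

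If $\gamma_k$ minimizes $P_k(\gamma)+\Lambda\gamma$, then necessarily $\ell=\Lambda$.

Take free links with a common local price $\ell$ and total target $W$, and add $d\,r_k/W$ to each of their shares. For $d\ge-\theta W/2$ this respects the power limits. By (7), it changes the sum power by at most

$$-\ell d+\frac{\kappa d^2}{2W}. \tag{8}$$

**Locating the optimum.** Let $\gamma^*$ be a normalized optimum. Its free links have a common local price $\lambda^*$, since otherwise (7) gives a profitable small transfer between two of them.

Fix any link $k$. By (6), the other free links have total target $W\ge\delta/(8\bar b)=\kappa/\kappa_1$, so $\theta W/2\ge u$. They can therefore compensate any change $d$ of $\gamma_k^*$ with $|d|\le u$ and $\gamma_k^*+d\ge a_k$. Optimality and (8) give

$$P_k(\gamma_k^*+d)-P_k(\gamma_k^*)+\lambda^*d\ \ge\ -\frac{\kappa_1d^2}{2}\ \ge\ -\frac{\omega|d|}{4}. \tag{9}$$

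This covers the whole range $[a_k,r_k\bar b]$ of link $k$, including every change of MCS.

For $\Lambda>\lambda^*+\omega/4$, (9) gives $B_k(\Lambda)\le\gamma_k^*$ for all $k$, and so $\Gamma(\Lambda)\le1$. For $0\le\Lambda<\lambda^*-\omega/4$, it gives $B_k(\Lambda)\ge\gamma_k^*$. This inequality is strict for free links by (7), and so $\Gamma(\Lambda)>1$. It follows that $|\lambda-\lambda^*|\le\omega/4$. The two comparisons then apply at $\Lambda=\lambda\pm\omega$, the second being trivial if $\lambda-\omega<0$.

Finally, suppose that $\gamma_k^*>a_k$ and that $(i,b')$ realizes $P_k(\gamma_k^*)$. Using (3) and (9) with small $d$ of both signs gives $\psi_i'(b')=-G_k\lambda^*$. We have obtained the following.

**Lemma 3.** *Every normalized optimum satisfies*

$$\gamma_k^*\in I_k:=[B_k(\lambda+\omega),\,B_k(\lambda-\omega)]\qquad\text{for all }k. \tag{10}$$

*Moreover, for some $\lambda^*$ with $|\lambda^*-\lambda|\le\omega/4$, each link either transmits at power $Q_k$ or satisfies $F_{i_k}(G_kE_k)=G_k\lambda^*$.*

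**Rounding at the clearing price.** Start from the shares $B_k(\lambda)$. Replace them one at a time by the left limits $B_k(\lambda^-)$, which are also minimizers at price $\lambda$, and stop before the total exceeds 1. Since $\Gamma(\lambda^-)\ge1$, the resulting shares $\hat\gamma$ leave an amount $d\in[0,u]$ unused.

Weak duality gives $P^*\ge\sum_kP_k(\hat\gamma_k)-\lambda d$. Now spread $d$ over the free links, whose local price is $\lambda$. By (6) and (8), the power of this feasible allocation exceeds the dual bound by at most

$$\kappa_1u^2/4\le CK^{-2}P^*. \tag{11}$$

## 4. MCS SELECTION

Call link $k$ *undecided on* $[\Lambda,\Lambda']$ if one of its breakpoints $t$ satisfies $B_k(\Lambda')\le t<B_k(\Lambda)$. Let $U$ be the set of links undecided on $[\lambda-\omega,\lambda+\omega]$. We show that only these links need to be searched, and then that there are few of them.

**Reduction to convex problems.** For $k\notin U$, the interval $I_k$ lies in one piece. Suppose that this piece is strictly concave and that the right endpoint of $I_k$ exceeds $a_k$. That endpoint is then an interior minimizer of some $P_k(\gamma)+\Lambda\gamma$. By (P2), both one-sided derivatives of this function vanish there. Strict concavity gives smaller values to the left, a contradiction. So either $I_k=\{a_k\}$ or the piece is convex. In both cases $P_k$ is convex on $I_k$.

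For $k\in U$, cut $I_k$ at the breakpoints into closed subintervals. The *ordinary options* of link $k$ are its convex subintervals and the endpoints of its concave ones. There are at most $2J$ of them.

At a normalized optimum, at most one link lies in the interior of a concave subinterval, because two such links could lower their power by a transfer. By (9), that link has $P_k''(\gamma_k^*)\ge-\kappa_1$.

In each concave subinterval, the points where $P_k''\ge-\kappa_1$ form an interval, since $P_k''$ is monotone. Given $\epsilon>0$, divide it into at most $1+u/h$ cells of length at most $h=\sqrt{8\epsilon P_0/\kappa_1}$. A *chord option* restricts the link to one cell and replaces $P_k$ by its chord there. The chord lies below $P_k$, by at most $\kappa_1h^2/8=\epsilon P_0$.

Choose one option for each $k\in U$, with at most one chord option in all, and restrict each other link to $I_k$. This gives a separable convex problem with interval constraints and $\sum_k\gamma_k=1$. Like (4), it is solved by a *price search*: a bisection on one multiplier, with $O(K)$ one-dimensional computations per step. As in [1], we regard such scalar searches as exact.

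By Lemma 3, one of these problems contains $\gamma^*$. Its solution has true power at most $P^*+\epsilon P_0\le(1+\epsilon)P^*$. The number of problems is at most

$$(2J)^{|U|}\big(1+|U|(1+u/h)\big)\le(4J)^{|U|}\Big(1+\frac{C}{K\sqrt\epsilon}\Big). \tag{12}$$

If all pieces are convex, there are at most $J^{|U|}$ problems and the best solution is exactly optimal.

**The number of undecided links.** Fix the $r_k$ and $Q_k$. Let the $G_k\in[G_-,G_+]$ be independent, each $\log G_k$ having a density at most $p$, with $p\ge1$. The price $\lambda$ depends on all the gains, so we proceed in three steps.

*Step 1: a fixed price interval.* Write $B_k(\Lambda;G)$ for the response at gain $G$. By (P3), it is the smallest minimizer of a fixed function of $\gamma$ plus $\Lambda G\gamma$, over $\gamma\ge a_k(G)$. Such a minimizer is nonincreasing in $\Lambda G$ and nondecreasing in the lower bound. As $a_k(G)$ is nonincreasing, $B_k(\Lambda;G)$ is nonincreasing in $G$, and

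$$B_k(s\Lambda;G)\ge B_k(\Lambda;sG)\qquad(s\ge1).$$

Let $0<\Lambda<\Lambda'$ and $s=\Lambda'/\Lambda$. If a breakpoint $t$ makes the link undecided on $[\Lambda,\Lambda']$, then $B_k(\Lambda;sG_k)\le t<B_k(\Lambda;G_k)$. By monotonicity, this confines $\log G_k$ to an interval of length $\log s$. Therefore

$$\mathbb P\{k\text{ is undecided on }[\Lambda,\Lambda']\}\le Jp\log(\Lambda'/\Lambda). \tag{13}$$

This event depends on $G_k$ alone. We take it to be false when $a_k=\infty$.

*Step 2: stability of the price.* Consider two instances with $S\ge\delta$ that differ only in the gains of a set $A$ of links. Let their clearing prices be $\lambda<\lambda'$. Their functions $\Gamma$ differ by at most $|A|u$ everywhere. Thus, for $\Lambda\in(\lambda,\lambda')$, the first instance satisfies

$$1-|A|u<\Gamma(\Lambda)\le\Gamma(\lambda)\le1.$$

Suppose that $|A|u\le\delta/4$, so that (6) applies to the responses at $\Lambda$. A link that is free at $\Lambda$ is also free at $\lambda$. Its two local prices differ, so $t=B_k(\lambda)-B_k(\Lambda)>0$. Adding (7) at the two responses gives $(\Lambda-\lambda)t\le\kappa t^2/r_k$, that is, $t\ge r_k(\Lambda-\lambda)/\kappa$. Summing over the free links gives $2(\Lambda-\lambda)/\kappa_1\le|A|u$.

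If instead $|A|u>\delta/4$, then $\lambda'-\lambda\le\lambda_1\le4\lambda_1|A|u/\delta$. In both cases,

$$|\lambda'-\lambda|\le C|A|\omega. \tag{14}$$

*Step 3: decoupling.* Fix a nonempty set $A$ and condition on the gains outside $A$. On the event $\{S\ge\delta,\ A\subseteq U\}$, some link has $B_k(\lambda+\omega)\le r_kt_*$. Then (5) gives $\lambda+\omega\ge2\lambda_0$.

By (14), the values that $\lambda$ can take on this event meet at most $C|A|$ of the intervals $[j\omega,(j+1)\omega]$, $j\in\mathbb Z$. These intervals are determined by the gains outside $A$, and each satisfies $(j-1)\omega\ge2\lambda_0-3\omega\ge\lambda_0$.

For one of them, all links of $A$ must be undecided on $[(j-1)\omega,(j+2)\omega]$. For fixed $j$ these $|A|$ events are independent, and by (13) each has probability at most $3Jp\omega/\lambda_0\le Cp/K$. Hence

$$\mathbb P\{S\ge\delta,\ A\subseteq U\}\le C|A|\,(Cp/K)^{|A|}.$$

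For $z\ge1$, expand $z^{|U|}=\sum_{A\subseteq U}(z-1)^{|A|}$ and use $\binom Kn\le K^n/n!$. The expectation on $\{S\ge\delta\}$ is at most $1+C\sum_{n\ge1}n(Cpz)^n/n!$. This proves the next lemma.

**Lemma 4.** *For every $z\ge1$, $\ \mathbb E\big[z^{|U|}\mathbf 1\{S\ge\delta\}\big]\le e^{Cpz}$.*

Combining Lemmas 3 and 4 with (11) and (12) gives our main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold. There are constants $K_0$ and $C$, depending only on the MCS table and on $G_-,G_+,\rho,\delta$, such that the following holds for $K\ge K_0$. If $\bar b\sum_kr_k\le1$, the shares $r_k\bar b$ solve Problem 1. Otherwise:*

*i) Every normalized optimum satisfies (10), with $\omega\le C/K$. Each link transmits at its power limit or satisfies $F_{i_k}(G_kE_k)=G_k\lambda^*$, for a common $\lambda^*$ with $|\lambda^*-\lambda|\le C/K$.*

*ii) One price search followed by rounding gives a feasible allocation of power at most $(1+C/K^2)P^*$.*

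*iii) In the power-law model, Algorithm 1 returns an exactly optimal choice of MCSs, shares and energies. In general, it returns a feasible allocation of power at most $(1+\epsilon)P^*$.*

*iv) Let the targets and power limits be fixed, and let the $\log G_k$ be independent with densities at most $p$, where $p\ge1$. The number $N$ of price searches in Algorithm 1 satisfies*

$$\mathbb E\big[N\,\mathbf 1\{S\ge\delta\}\big]\le\begin{cases}e^{Cp}&\text{in the power-law model},\\[2pt] e^{Cp}\big(1+\frac1{K\sqrt\epsilon}\big)&\text{in general.}\end{cases}$$

**Algorithm 1** Joint allocation for Problem 1

1. Compute the $a_k$. If $\bar b\sum_kr_k\le1$, take the shares $r_k\bar b$ and go to step 5.
2. Compute $\lambda$ from (4), the intervals $I_k$ from (10), and the set $U$.
3. For each choice of options on $U$ with at most one chord option, solve the convex problem if it is feasible.
4. Keep the solution with the least true power $\sum_kP_k(\gamma_k)$.
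5. Recover the MCS, share and energy of each link from a minimizer in (2).

In the power-law model, exhaustive search takes at most $M^{K_0}$ price searches when $K<K_0$. A bound independent of $K$ therefore holds for all network sizes.

**Per-node constraints.** Suppose, as in [3], that the links are grouped into nodes and that the limit $Q_v$ applies to the total power of node $v$. Take the power-law model and at most $D$ links per node. Put $r_v=\sum_{k\in v}r_k$ and

$$P_v(\gamma)=\min\Big\{\sum_{k\in v}P_k(\gamma_k):\ \sum_{k\in v}\gamma_k=\gamma\Big\}.$$

Define $a_v$ and $S$ from $P_v$ as before. The problem takes the form of Lemma 2, with at least $K/D$ nodes whose targets are within a factor $\rho D$. The proofs of (10), (11), (12) and (14) used the power functions only through (P1)–(P3) and $P^*\ge P_0$. We now check (P1)–(P3) and (13) for nodes.

For (P1), a split proportional to the targets gives the upper bound. Every split of $r_vb$ gives some link at most $r_kb$, which gives the lower bound with $c_-/(\rho D)$ in place of $c_-$. We choose $t_0$ accordingly.

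An optimal split of $\gamma\ge r_vt_0$ gives some link at least $r_kt_0$. Varying that link alone and using (3) proves continuity and (P2), with $\rho D\kappa$ in place of $\kappa$.

For (P3), note that $P_v$ is the minimum of at most $M^D$ convex functions, one for each choice of MCSs in the node. The $\tau_i$ are rational. So the set of $\gamma$ where a given function attains the minimum is defined by a first-order formula over the reals of bounded size, with the targets and gains as parameters. By the Tarski–Seidenberg theorem [13], this formula is equivalent to a Boolean combination of boundedly many polynomial inequalities of bounded degree. These sets thus have boundedly many boundary points, which do not move when all gains of the node are multiplied by the same factor. Between consecutive boundary points, $P_v$ is convex.

By (P1), there is a constant $t'\in(t_0,\bar b)$ such that every optimal split of $\gamma\ge r_vt'$ gives each link more than $r_kt_*$. Since $\phi$ is convex on $[t_*,\infty)$, $P_v$ is convex on $[r_vt',\infty)$. Taking as breakpoints $r_vt'$ and the boundary points below it proves (P3), with $t'$ in place of $t_*$ and all pieces convex.

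Finally, fix the differences between the log-gains in a node. Step 1 confines their common shift to a set of measure at most $J\log(\Lambda'/\Lambda)$. The differences range over a bounded set and the joint density is at most $p^D$. By Fubini's theorem, (13) holds with $Cp^D$ in place of $Jp$. Step 3 is unchanged, and we obtain the following.

**Corollary 1.** *In the power-law model with per-node limits and at most $D$ links per node, parts ii)–iv) of Theorem 1 hold with $e^{Cp^D}$ in place of $e^{Cp}$. The constants also depend on $D$, and each step of a price search solves $O(K)$ problems of bounded size.*

## 5. A NUMERICAL EXAMPLE

A two-MCS table, which can be checked by hand, shows what happens without randomness. Take the power-law model with $L=2$, $q_1=g/x$ and $q_2=g^2/x^2$, so that $\tau(x)=mR(1-g/x)$. Choose $(mR,g)=(1,1)$ and $(4,49/4)$. Then

$$\psi_1(b)=\frac{b^2}{b-1}=16-8b+\frac{(3b-4)^2}{b-1},\qquad \psi_2(b)=\frac{49b^2}{4b-1}=16-8b+\frac{(9b-4)^2}{4b-1}.$$

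With $b^{(1)}=4/3$ and $b^{(2)}=4/9$, the last term of $\psi_i$ is at least $9(b-b^{(i)})^2/b$.

Given positive integers $n_k$ with sum $T$, set $G_k=1$, $r_k=9n_k/(8T)$ and $Q_k=13r_k$. Both points $b^{(i)}$ respect the power limits, since $\psi_1(4/3)=16/3$ and $\psi_2(4/9)=112/9$. In particular $S\ge1/2$.

Consider a feasible allocation, and let $T_i$ be the sum of the $n_k$ over the links using MCS $i$. Put $b_k=1/\tau_{i_k}(E_k)$, $z=1-\sum_kr_kb_k\in[0,1]$ and $y=\sum_kr_k|b_k-b^{(i_k)}|$. Since

$$\sum_kr_kb^{(i_k)}=1+\frac{T_1-T_2}{2T},$$

we have $y+z\ge|T_1-T_2|/(2T)$. The Cauchy–Schwarz inequality and $\sum_kr_kb_k\le1$ give

$$\sum_k\gamma_kE_k\ge10+8z+9y^2\ge10+4(y+z)^2\ge10+\frac{(T_1-T_2)^2}{T^2}. \tag{15}$$

If $T_1=T_2$, the points $b^{(i_k)}$ achieve power 10. Thus $P^*\le10$ iff the $n_k$ can be split into two parts of equal sum, which is NP-complete to decide [14].

We may also require $\max_kn_k\le2\min_kn_k$. To do so, append as many zeros as there are integers, then add to every entry a number larger than the original sum. An equal-sum split must now have equal cardinalities, and the zeros can balance any split of the original integers.

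If all $n_k=1$ and $K$ is odd, (15) gives $P^*\ge10+K^{-2}$. Averaging the two points $b^{(i)}$ for each link shows that the Lagrangian lower bound is at most 10 at every price. We have proved the following.

**Proposition 1.** *Problem 1 is NP-hard in the power-law model with a fixed two-MCS table, equal gains, $\rho=2$ and $\delta=1/2$. The order $K^{-2}$ of the duality gap in (11) cannot be improved.*

## 6. CONCLUSION

Under Assumptions 1 and 2 and for large $K$, the price equation of [1] locates the joint optimum over MCSs, powers and bandwidths up to a price error of order $1/K$. For independent gains with bounded densities, a bounded expected number of price searches then gives the exact optimum of the power-law model. The exact goodput can be optimized to any prescribed accuracy.

We have not optimized the constants, which may be large for steep error curves, small margins or concentrated gains, and we report no simulations. Networks whose margin vanishes as $K$ grows are not covered.
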